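# The cost of tight lower bounds for total weighted completion time on identical parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belouadah and Potts bound the total weighted completion time on $m$ identical machines by Lagrangean relaxation over a horizon of $D$ unit periods. They suggest that a very tight bound of this kind may need pseudopolynomial time. We confirm this and determine the exponent for every fixed $m\ge2$.

Consider linear programs whose constraints may depend on the processing times and on the order of the ratios $p_i/w_i$, but not otherwise on the weights. For each $\delta>0$, we construct instances with polylogarithmically many jobs on which such a program needs $D^{1-\delta}$ inequalities to match the best Lagrangean bound. On similar instances it needs $D^{m-1-\delta}$ inequalities to be exact. Both results are unconditional, and both exponents are best possible.

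Computing the best Lagrangean bound is NP-hard. Under the strong exponential time hypothesis, and up to polynomial factors, it cannot be done in time $D^{1-\delta}$, nor to relative error $\varepsilon$ in time $\varepsilon^{-1/2+\delta}$. For a slightly longer horizon, to which the lower bounds also apply, an approximation scheme attains the exponent $1/2$.

## 1. Introduction

We are given $n$ jobs and $m\ge2$ identical machines. Job $i$ has a positive integer *processing time* $p_i$ and a positive *weight* $w_i$. It must be run without interruption on one machine, starting no earlier than time zero, and jobs on the same machine may not overlap. If $C_i$ is the *completion time* of job $i$ in a schedule $\sigma$, then the cost of $\sigma$ is $\mathrm{WC}(\sigma)=\sum_i w_iC_i$. The minimum cost is denoted by $\mathrm{WC}^*$.

Smith [22] shows that one machine is best sequenced in SWPT order, that is, by nondecreasing $p_i/w_i$. For fixed $m$, this order leads to a pseudopolynomial dynamic program (Lawler and Moore [17]). Eastman et al. [10] give a lower bound in closed form. Belouadah and Potts [6] divide a horizon of length $D$ into unit periods and attach a multiplier to the capacity constraint of each period. The best bound obtainable in this way, $L^{\mathrm{OPT}}$, is the value of the time-indexed linear program. Chan et al. [9] prove that $\mathrm{WC}^*\le\frac12(1+\sqrt2)L^{\mathrm{OPT}}$, and von Aspern et al. [4] obtain the same guarantee from a polynomially solvable relaxation. The exact methods of van den Akker et al. [2] and Kramer et al. [15] rest on pseudopolynomial computations.

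To remain within polynomial time, Belouadah and Potts use heuristic multipliers that are piecewise linear with at most $n$ pieces. They close by proposing that these be adjusted, while warning that a very tight bound might then take pseudopolynomial time. We determine how far such improvements can go.

Our main result, Theorem 5, concerns linear programs in arbitrary variables, whose constraints may depend on the processing times and the SWPT order. In the worst case, matching $L^{\mathrm{OPT}}$ for all weights with that order takes $D^{1-\delta}$ inequalities, and matching $\mathrm{WC}^*$ takes $D^{m-1-\delta}$. Here $m$ and $\delta>0$ are fixed, and $n$ is polylogarithmic in $D$. Thus the time-indexed program and the dynamic programming network each have essentially the least size possible for their strength. We also prove conditional lower bounds on the time needed to compute or approximate $L^{\mathrm{OPT}}$ by any method.

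The closest earlier result is that of Bringmann et al. [8]. Under the strong exponential time hypothesis (SETH), they rule out computing $\mathrm{WC}^*$ in time $2^{o(n)}D^{m-1-\delta}$. Our second size bound is an unconditional counterpart for linear programs. Their theorem does not address $L^{\mathrm{OPT}}$, for which one must also control solutions that repeat jobs on a machine.

Exponential lower bounds on formulation size are known for makespan scheduling (Tiwary et al. [23]) and for knapsack polytopes (Pokutta and Van Vyve [18], strengthened in [25]). They are expressed in the number of jobs or items and do not identify the exponent of the horizon.

We borrow three ideas. The use of weights to balance successive groups of jobs comes from [8]. The use of Behrend's construction [5] to check many equalities with few digits comes from Abboud et al. [1]. The form of our hard matrix comes from Kwan et al. [16].

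Section 2 gives basic properties of the Lagrangean bound. The instances are constructed in Section 3. Section 4 derives the bounds on size, Section 5 treats computation time, and Section 6 lists some remaining questions.

## 2. Properties of the Lagrangean bound

### 2.1. Patterns

In this subsection, we express $L^{\mathrm{OPT}}$ in terms of the possible contents of one machine. Let $P=\sum_ip_i$ and $p_{\max}=\max_ip_i$. In an optimal schedule there is no idle time between jobs, and no job starts after some machine has finished [11]. Hence job $i$ starts by time $(P-p_i)/m$, and both

$$D_0=\lfloor (P+(m-1)p_{\max})/m\rfloor\qquad\text{and}\qquad D_1=\lfloor P/m\rfloor+p_{\max}$$

are valid deadlines. The first is used in [6]. Throughout, $D$ may be either of them, except that Theorem 7 requires $D=D_1$. For $\lambda\ge0$, the Lagrangean bound is

$$L(\lambda)=\sum_{i=1}^n\ \min_{C\in\{p_i,\dots,D\}}\Big\{w_iC+\sum_{t=C-p_i+1}^{C}\lambda_t\Big\}-m\sum_{t=1}^D\lambda_t, \tag{1}$$

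and $L^{\mathrm{OPT}}=\max_{\lambda\ge0}L(\lambda)\le \mathrm{WC}^*$.

We call the weights *ordered* if $w_1/p_1\ge\dots\ge w_n/p_n>0$, and we assume this numbering. A schedule is *ordered* if each machine runs its jobs in index order from time zero, without idle time, and finishes by time $D$. Some optimal schedule is ordered.

A vector $x\in\mathbb Z_+^n$ represents a multiset of jobs. It is a *pattern* if $p\cdot x\le D$. Put $\Delta_i=w_i/p_i-w_{i+1}/p_{i+1}$ for $i<n$, and $\Delta_n=w_n/p_n$. By Smith's rule and the usual summation by parts (see [10]), the least cost of running $x$ on one machine is

$$c(x)=\frac12\sum_{i=1}^n w_ip_ix_i+\frac12\sum_{i=1}^n\Delta_i\Big(\sum_{k\le i}p_kx_k\Big)^2. \tag{2}$$

The following is a form of the standard column reformulation of a time-indexed program [3].

**Theorem 1.** *$L^{\mathrm{OPT}}$ is the maximum of $\sum_{i=1}^nu_i-mu_0$ subject to $u\cdot x-u_0\le c(x)$ for all patterns $x$, where $u=(u_1,\dots,u_n)$.*

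**Proof.** Given $\lambda$, let $u_i$ be the $i$th minimum in (1), and let $u_0=\sum_t\lambda_t$. The jobs of a pattern occupy disjoint periods when they are sequenced on one machine. Summing over them gives $u\cdot x\le c(x)+u_0$.

Conversely, let $(u,u_0)$ be feasible. For $t=0,\dots,D$, define

$$F(t)=\min\{t\,w\cdot x+c(x)-u\cdot x:\ x\in\mathbb Z_+^n,\ p\cdot x\le D-t\}.$$

Then $F$ is nondecreasing, $F(0)\ge-u_0$ and $F(D)=0$. Placing job $i$ in front of a minimizing multiset shows that

$$F(t-p_i)\le w_it-u_i+F(t)\qquad(p_i\le t\le D). \tag{3}$$

Hence $\lambda_t=F(t)-F(t-1)$ gives $L(\lambda)\ge\sum_iu_i-mu_0$. □

We use Theorem 1 as follows. Suppose that $c-U/2$ is an affine function of $x$. Let $\omega$ be $m$ times the value of this affine function at $(1/m,\dots,1/m)$. An ordered schedule with patterns $x^1,\dots,x^m$ then has cost

$$\mathrm{WC}(\sigma)=\omega+\tfrac12\sum_{j=1}^mU(x^j). \tag{4}$$

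If $\ell$ is affine and $\ell\le U$ on all patterns, then

$$L^{\mathrm{OPT}}\ge\omega+\tfrac m2\,\ell(1/m,\dots,1/m). \tag{5}$$

### 2.2. An example

We first show that optimal multipliers can require exponentially many linear pieces. Let $m=2$ and $w_i=p_i$. Take two jobs of each length $2,4,\dots,2^k$, and one extra job of length 2. Then $T=P/2=2^{k+1}-1$ is odd, so $U(x)=(p\cdot x-T)^2\ge1$ for all $x$. By (4) and (5), a schedule with loads $T-1$ and $T+1$ is optimal, and $L^{\mathrm{OPT}}=\mathrm{WC}^*$.

Let $\lambda$ be optimal. Since there is no duality gap, the completion times of every optimal schedule attain the minima in (1). Also, $\lambda_t=0$ whenever such a schedule has an idle machine in period $t$. Thus $\lambda_T=\lambda_{T+1}=0$.

The extra job can finish at any even time $t$ with $2\le t\le T+1$. Therefore $2t+\lambda_{t-1}+\lambda_t$ takes its minimum, $2(T+1)$, at all these times. Comparison of an odd time $t$ with $t+1$ gives $\lambda_{t-1}\ge\lambda_{t+1}+2$ for $3\le t\le T$. It follows that

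$$\lambda_{t-1}\le T+1-t\le\lambda_t\qquad(t=2,4,\dots,T+1).$$

Successive differences of the multipliers are thus alternately at least 0 and at most $-2$. This proves the next result.

**Theorem 2.** *For each $k\ge1$, there is a two-machine instance with $2k+1$ jobs and $D<3\cdot2^k$ in which, for every optimal $\lambda$, no three consecutive terms of $\lambda_1,\dots,\lambda_{2^{k+1}}$ are in arithmetic progression.*

This example leaves open the possibility that other variables give the same bound more economically. We therefore turn to general linear programs.

### 2.3. Linear relaxations

We use the model of Braun et al. [7]. For given $m$ and $p_1,\dots,p_n$, a *linear relaxation* consists of:

- a polyhedron $\Pi$ in a space of any dimension;
- a point $z^\sigma\in\Pi$ for each ordered schedule $\sigma$;
- for each ordered weight vector $w$, an affine objective whose value at every $z^\sigma$ is $\mathrm{WC}(\sigma)$.

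Its bound $\mathrm{LB}(w)$ is the infimum of the objective over $\Pi$. Its *size* is the number of inequalities describing $\Pi$. Equations are not counted, and there is no limit on the coefficients or on the time needed to find them. The polyhedron may exploit the SWPT order, but it may not depend on the weights in any other way. Without some such restriction, a single inequality could record the optimal value.

The time-indexed program has a nonnegative variable for each job and completion time, and one capacity constraint for each period. Its size is at most $(n+1)D$, and its bound is $L^{\mathrm{OPT}}$ by linear programming duality.

The dynamic program of [17] records the loads of $m-1$ machines after each job is assigned. Written as a shortest path problem, it is a linear relaxation of size at most $mn(D+1)^{m-1}$ whose bound is $\mathrm{WC}^*$.

## 3. The proposed instances

### 3.1. Statement of the reduction

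In this section, we encode a general minimization problem in the weights. Consider $K$ variables, each with $b\ge2$ possible values. A *test* is a zero-one function of an assignment $a$ of values to these variables.

**Theorem 3.** *Fix integers $m\ge2$, $1\le h\le m-1$ and $d\ge1$, and a number $0<\tau\le1$. There is a constant $\gamma$ with the following property. Let $\varphi_1,\dots,\varphi_G$ $(G\ge2)$ be tests, each depending on at most $d$ variables. Let $0<\eta\le1$ and $Y=(bG)^\gamma/\eta$. Then there are processing times with*

$$n\le(bG)^\gamma,\qquad b^{K/h}\le D\le Y^{m+11}\,b^{(1+\tau)K/h}, \tag{6}$$

*an ordered schedule $\sigma_a$ for each assignment $a$, and a number $\mu>0$, such that the following holds. For each $f=\sum_g\theta_g\varphi_g$ with $0\le\theta_g\le1$, there are ordered weights and a number $\omega$ satisfying:*

(a) *$|\mathrm{WC}(\sigma_a)-\omega-\mu f(a)|\le\eta\mu$ for every $a$;*

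(b) *$\omega+\mu(\min f-\eta)\le\mathrm{WC}^*\le Y^4D^2\mu$;*

(c) *if $h=1$, then $L^{\mathrm{OPT}}\ge\omega+\mu(\min f-\eta)$.*

*If $\eta$ is fixed and every $\theta_g=1$, then the weights are integers, and the instance, $\omega$ and $\mu$ are computable in time polynomial in $b$, $G$ and $K$.*

The proof occupies the rest of this section. There is one stage of jobs for each test. Dividing a stage evenly among the machines amounts to choosing values for the variables of that test. The low-order digits of $h$ machine loads then check that different stages make compatible choices.

### 3.2. Consistency equations

Let $\beta$ be the least integer for which $Q=b^\beta\ge G^{1/\tau}$, and let $\kappa=\lceil K/(h\beta)\rceil$. After adding dummy variables, divide the variables into *blocks* $(j,l)$ of $\beta$ variables each, where $1\le j\le h$ and $1\le l\le\kappa$. The value of a block is regarded as an integer in $\{0,\dots,Q-1\}$. Put

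$$N=Q^d,\qquad H=(GQ)^\kappa,\qquad Z=2\lceil16dm^2G^2N^3/\eta\rceil .$$

Since $G\le Q^\tau$, we have

$$b^{K/h}\le H\le Q^2b^{(1+\tau)K/h}. \tag{7}$$

Since $Q\le bG^{1/\tau}$, we can choose an integer constant $\gamma$ such that $Z\le Y$ and $mG(N+1)\le(bG)^\gamma$.

Test $g$ involves at most $d$ blocks. An *index* $v\in\{0,\dots,N-1\}$ for this test is read as a list of values for those blocks, with any surplus entries ignored. Thus $\varphi_g(v)$ is defined. Indices $v_1,\dots,v_G$ are *consistent* if no two of them give different values to the same block. In that case they all agree with some assignment $a$.

Fix a block $(j,l)$. For each test $g$ that involves it, let $\xi_g$ be the value given to it by $v_g$. Let $\xi$ be the value given by the first such test. Summing over these tests, put

$$X_{jl}=\sum_g(\xi_g-\xi),\qquad X'_{jl}=\sum_g(\xi_g^2-\xi^2).$$

By collecting the terms that depend on each $v_g$, we may write

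$$\sum_{l=1}^\kappa(GQ)^{l-1}X_{jl}+H\sum_{l=1}^\kappa X'_{jl}=\sum_{g=1}^Ge_{gj}(v_g),$$

where the $e_{gj}(v)$ are integers of absolute value at most $2dGQ^2H$. We claim that

$$v_1,\dots,v_G\text{ are consistent}\iff\sum_{g}e_{gj}(v_g)=0\quad(j=1,\dots,h). \tag{8}$$

Consistency clearly implies the equations. Conversely, suppose that they hold. Since $|X_{jl}|<GQ$, successive reduction modulo $GQ$ gives $X_{jl}=0$ for all $l$, and then $\sum_lX'_{jl}=0$. But $X'_{jl}=X'_{jl}-2\xi X_{jl}=\sum_g(\xi_g-\xi)^2$. Hence every $\xi_g$ equals $\xi$, which proves (8).

### 3.3. Determination of the processing times

Put $A=Z^{m+3}+1$ and $B=Z^6H$. Every job has an integer *coarse length* $q$ and an integer *residual* $r$. Its processing time is $Bq+r$.

Stage $g$ contains $m$ *anchors* $(g,j)$ and $mN$ *selectors* $(g,j,v)$, where $1\le j\le m$ and $0\le v<N$. We call $j$ the *type* of the job. Thus $n=mG(N+1)$. Write $j^-=j-1$ for $j>1$, and $1^-=m$. The coarse lengths are

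$$q(g,j,v)=Z^{m+1}+Z^j+2v,\qquad q(g,j)=A-s_j,$$

where

$$s_j=NZ^{m+1}+Z^j+(N-1)Z^{j^-}+N(N-1).$$

To define the residuals, let $\alpha_{gj}(v)=\sum_{j'\le\min\{j,h\}}e_{gj'}(v)$ for $j<m$, and let $\alpha_{gm}(v)=0$. Let $\chi_1=1-G$, and let $\chi_g=1$ for $g>1$. Then

$$r(g,j,v)=mG\,\alpha_{gj}(v),\qquad r(g,j)=\chi_g\,j-mG\sum_{v=0}^{N-1}\alpha_{gj^-}(v).$$

Each residual has absolute value at most $3dm^2G^2N^3H\le ZH$.

The coarse lengths in each stage sum to $mA$, and the residuals of all jobs sum to zero. Hence $P=mGAB$. Since $p_{\max}\le AB$, either deadline satisfies

$$GAB\le D\le mGAB\le Z^{m+10}H. \tag{9}$$

Together with (7) and $Q^2\le Z$, this proves (6).

A pattern is *balanced* if its coarse length in every stage is $A$ and its total residual is zero. We need three properties of balanced patterns. The first two allow jobs to be repeated.

**(P1)** *In each stage, a balanced pattern contains exactly one anchor. If its type is $j$, then the other jobs of that stage are one selector of type $j$ and $N-1$ selectors of type $j^-$. Their indices sum to $N(N-1)/2$.*

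Indeed, $A$ is odd and all selectors have even coarse length, so there is at least one anchor. Since $s_j<(N+1)Z^{m+1}<A/2$, there is only one, and there are at most $N$ selectors. No carry occurs when their coarse lengths are added in base $Z$, because $2N^2<Z$. Comparison with the digits of $s_j$ gives (P1).

**(P2)** *If the anchors of a balanced pattern have types $j_1,\dots,j_G$, then $\sum_g(j_g-j_1)=0$.*

This sum is congruent to the total residual modulo $mG$, and its absolute value is less than $mG$. Hence it vanishes.

**(P3)** *Suppose that all $m$ patterns of an ordered schedule are balanced. Then the machines can be numbered, and consistent indices $v_1,\dots,v_G$ found, so that in each stage $g$ machine $j$ receives*

$$(g,j),\qquad(g,j,v_g),\qquad\text{and all }(g,j^-,v)\text{ with }v\ne v_g. \tag{10}$$

To see this, number the machines by their anchors in stage 1. By (P2), all anchors on machine 1 have type 1. The anchors on machine 2 then have type at least 2, so (P2) makes them all of type 2, and so on.

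In stage $g$, machine $j$ has one selector $(g,j,v^j)$. By (P1), it also has every selector of type $j^-$ except $(g,j^-,v^{j^-})$. The sum of the indices forces $v^j=v^{j^-}$, so these indices have a common value $v_g$. The total residual of machine $j$ is now

$$mG\sum_g\big(\alpha_{gj}(v_g)-\alpha_{gj^-}(v_g)\big). \tag{11}$$

For $j\le h$, this equals $mG\sum_ge_{gj}(v_g)$. Thus (8) gives consistency, and (P3) follows.

Conversely, for an assignment $a$, choose indices that agree with $a$, and let $\sigma_a$ allocate the jobs as in (10). Each machine has coarse length $A$ in each stage, and (11) vanishes by (8). Hence all patterns of $\sigma_a$ are balanced, and every machine finishes at time $GAB\le D$.

### 3.4. Determination of the weights

Number the jobs stage by stage. Stage $g$ begins with its *head*, which consists of the anchor $(g,1)$ followed by the selectors $(g,1,v)$ with $\varphi_g(v)=1$. The other jobs of the stage follow in any fixed order. This numbering, which also fixes the sequences in $\sigma_a$, does not depend on $\theta$.

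Let $M=Z^{2m+7}$. Set $\Delta_i=\theta_g$ for the last job of head $g$, and $\Delta_i=M$ for the last job of each stage. Set $\Delta_i=0$ for all other jobs, and finally add $MB^2$ to $\Delta_n$. The weights $w_i=p_i\sum_{k\ge i}\Delta_k$ are positive and ordered.

For a pattern $x$, let $y_g$ be its processing time in stages $1,\dots,g$ minus $gAB$, with $y_0=0$. Let $z_g$ be its processing time in head $g$. Put $A_1=A-s_1$, and define

$$U(x)=\sum_{g=1}^G\theta_g\Big[(y_{g-1}+z_g)^2-(A_1B)^2x_{(g,1)}\Big]+M\sum_{g=1}^Gy_g^2+MB^2y_G^2. \tag{12}$$

By (2), $c-U/2$ is affine, so (4) and (5) apply and determine $\omega$. We take $\mu=A_1Z^{m+1}B^2$. Since $A_1>A/2$,

$$2\mu>Z^{2m+4}B^2. \tag{13}$$

### 3.5. Analysis of the instances

Every job has $p\ge Bq/2$ and $q\ge Z^{m+1}$. By (9), a pattern therefore has total coarse length at most $2mGA$. It contains at most $4mG$ anchors and at most $Z^3$ jobs. In particular, the residual of any part of a pattern has absolute value at most $Z^4H=B/Z^2$.

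Suppose first that $x$ is not balanced. If some stage has the wrong coarse length, then $|y_g|\ge B/2$ at the first such stage. Otherwise, $y_G$ is a nonzero integer. In both cases, the last two terms of (12) contribute at least $MB^2/4\ge4mGA^2B^2$. The first sum is at least $-2mGA^2B^2$, by the bound on the total coarse length. Hence $U(x)\ge A^2B^2$, which gives

$$U(x)/(2\mu)\ge Z^2/2\ge4mG^2\qquad\text{if $x$ is not balanced.} \tag{14}$$

Now suppose that $x$ is balanced, and consider the $g$th bracket in (12). If $x$ contains $(g,1)$, then by (P1) it contains exactly one selector $(g,1,v_g)$ of type 1 from that stage. Therefore

$$y_{g-1}+z_g=B\big(A_1+Z^{m+1}\varphi_g(v_g)+\zeta\big),\qquad|\zeta|\le2Z.$$

The bracket divided by $2\mu$ is

$$\varphi_g(v_g)+\frac{\zeta}{Z^{m+1}}+\frac{(Z^{m+1}\varphi_g(v_g)+\zeta)^2}{2A_1Z^{m+1}},$$

which is within $6/Z^2\le1/Z$ of $\varphi_g(v_g)$.

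If $x$ does not contain $(g,1)$, then it has at most $N-1$ jobs in head $g$, so $|y_{g-1}+z_g|\le2NZ^{m+1}B$. By (13), the bracket divided by $2\mu$ lies between 0 and $4N^2/Z^2\le1/Z$.

For the remaining terms, $y_G=0$ and $My_g^2\le MB^2/Z^4\le2\mu/Z$. We conclude that

$$\Big|\frac{U(x)}{2\mu}-\sum_{g:\ x_{(g,1)}=1}\theta_g\varphi_g(v_g)\Big|\le\frac{2G}{Z}\le\frac\eta m\qquad\text{if $x$ is balanced.} \tag{15}$$

**Proof of Theorem 3.** In $\sigma_a$, machine 1 holds all anchors of type 1. Thus (a) follows from (4) and (15).

For (b), consider an optimal ordered schedule. If all its patterns are balanced, then (P3), (4) and (15) show that it costs at least $\omega+\mu(f(a)-\eta)$ for some $a$. Otherwise, (14) and (15) show that it costs at least $\omega+\mu(G-\eta)$, and $G\ge\min f$. For the upper bound, $w_i/p_i\le2MB^2$ and $P\le mD$. Hence, by (13),

$$\mathrm{WC}^*\le2mMB^2D^2\le4mZ^3D^2\mu\le Y^4D^2\mu.$$

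For (c), let $h=1$. We claim that every pattern satisfies

$$U(x)\ge2\mu\big(x_{(1,1)}\min f-\eta/m\big). \tag{16}$$

If $x$ is not balanced, this follows from (14), since $x_{(1,1)}\le4mG$. If $x$ is balanced and $x_{(1,1)}=0$, it follows from (15).

In the remaining case, (P2) shows that all anchors of $x$ have type 1. By (P1), the selectors in stage $g$ are one job $(g,1,v_g)$ and $N-1$ jobs of type $m$. The latter may include repetitions, but their residuals are zero. The total residual is therefore $mG\sum_ge_{g1}(v_g)$. It vanishes, so the indices are consistent by (8), and (15) gives (16).

Substituting the right-hand side of (16) for $\ell$ in (5) proves (c). The final assertion of the theorem follows from the explicit formulas above. □

## 4. The size of linear relaxations

### 4.1. A matrix of large nonnegative rank

In this subsection, we choose the functions to which Theorem 3 is applied. The *nonnegative rank* of a nonnegative matrix is the least number of nonnegative rank-one matrices that sum to it.

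Kwan et al. [16] use a theorem of Sgall [21] to bound this rank for a product of squares that vanishes on an arithmetic progression. We need a version that has constant degree and tolerates errors in the entries, and we prove it directly. The last step of the proof is the hyperplane separation argument used in [20].

Fix an integer $k\ge4$, let $s$ be large, and put

$$K=ks,\qquad R=K^2,\qquad b=R^k,\qquad d=2k+2.$$

A *table* $\psi$ assigns a bit $\psi(l,v)$ to each variable $l$ and each of its $b$ values $v$. Define

$$S_\psi(a)=\sum_{l=1}^K\psi(l,a_l),\qquad f_\psi(a)=\prod_{t=0}^k\big(S_\psi(a)-ts\big)^2 .$$

If $s$ divides $S_\psi(a)$, then $f_\psi(a)=0$, and we call $(a,\psi)$ a *zero*. Otherwise, $1\le f_\psi(a)\le K^d$.

**Theorem 4.** *For fixed $k$ and all sufficiently large $s$, any nonnegative matrix $X$ with $|X(a,\psi)-f_\psi(a)|\le b^{-s}/4$ for all $a$ and $\psi$ has nonnegative rank at least $b^{(k-3)s}+1$.*

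**Proof.** Probabilities and expectations refer to independent, uniformly chosen $a$ and $\psi$.

A *tree of depth* 0 is a set consisting of one assignment. A *tree of depth* $t\ge1$ is a union of $R$ trees of depth $t-1$, such that some variable is constant on each of them and takes $R$ different values on their union. A tree of depth $t$ has $R^t$ members.

Firstly, we show that large sets contain deep trees. Keeping $b$ and $R$ fixed, let $\nu(l,t)$ be the largest size of a set of assignments to $l$ variables that contains no tree of depth $t$. Divide such a set according to its first variable. No part contains a tree of depth $t$, and at most $R-1$ parts contain one of depth $t-1$. Hence

$$\nu(l,t)\le(R-1)\,\nu(l-1,t)+b\,\nu(l-1,t-1).$$

We have $\nu(l,0)=0$, and $\nu(0,t)=1$ for $t\ge1$. Induction gives $\nu(l,t)\le b^{t-1}R^l$. As $R^K=b^s$, any set of more than $b^{2s}$ assignments contains a tree of depth $s-1$.

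Secondly, we show that such a tree almost always contains a zero. For $t<s$, let $\pi_t$ be the largest probability, over trees of depth $t$, that $S_\psi$ takes at most $t$ residues modulo $s$ on the tree. Then $\pi_0=0$.

Consider a tree of depth $t\ge1$, whose subtrees have values $v_1,\dots,v_R$ in variable $l$. Reveal all bits of $\psi$ that belong to other variables. The set of residues on subtree $i$ is then $T_i+\psi(l,v_i)$, where $T_i$ is known. Except with probability $R\pi_{t-1}$, every $T_i$ has at least $t$ elements. In that event, the union has at most $t$ elements only if the $R$ translated sets coincide and have exactly $t$ elements.

A nonempty proper subset of $\mathbb Z_s$ differs from its translate by 1. Thus, once $\psi(l,v_1)$ is chosen, at most one value of each other bit allows the sets to coincide. It follows that $\pi_t\le R\pi_{t-1}+2^{1-R}$. Writing $\alpha_0=b^{2s-K}$, we obtain

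$$\pi_{s-1}\le R^s2^{1-R}\le\alpha_0$$

for large $s$, because $R=k^2s^2$ whereas $\log(R^sb^K)=O(s\log s)$.

Thirdly, let $\mathcal A$ be a set of assignments and $\mathcal B$ a set of tables, with probabilities $\alpha$ and $\alpha'$. Let $z$ be the probability that $(a,\psi)$ is a zero lying in $\mathcal A\times\mathcal B$. Remove disjoint trees of depth $s-1$ from $\mathcal A$ until at most $b^{2s}$ assignments remain. Each tree has at most $b^s$ members, and it contains a zero for all tables outside a set of probability at most $\alpha_0$. If $\alpha,\alpha'\ge\alpha_0$, this gives $z\ge b^{-s}(\alpha-\alpha_0)(\alpha'-\alpha_0)$. In all cases, therefore,

$$\alpha\alpha'-b^sz\le2\alpha_0. \tag{17}$$

For a matrix $X'$, put $\Phi(X')=\mathbb E[X']-b^s\,\mathbb E[X'\mathbf 1_{\text{zero}}]$. A rank-one matrix with entries in $[0,1]$ is a convex combination of indicator matrices of sets $\mathcal A\times\mathcal B$. By (17), its value under $\Phi$ is at most $2\alpha_0$. If $X$ is a sum of $r$ nonnegative rank-one matrices, then each has entries at most $2K^d$. Hence $\Phi(X)\le4rK^d\alpha_0$.

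On the other hand, at most half of all pairs are zeros, since changing $\psi(1,a_1)$ changes $S_\psi(a)$ by one. Thus $\Phi(X)\ge\frac12\cdot\frac34-\frac12\cdot\frac14=\frac14$. We deduce that $r\ge b^{(k-2)s}/(16K^d)$, which gives the result for large $s$. □

### 4.2. The main result

We now combine Theorems 3 and 4 through the factorization argument of Yannakakis [24].

**Theorem 5.** *Fix $m\ge2$ and $\delta>0$. Each of the following statements holds for an infinite family of processing time vectors with $D\to\infty$ and $n\le(\log D)^{O(1)}$, where the exponent depends only on $m$ and $\delta$.*

(a) *Every linear relaxation with $\mathrm{LB}(w)\ge(1-D^{-2-\delta})L^{\mathrm{OPT}}$ for all ordered $w$ has size at least $D^{1-\delta}$.*

(b) *Every linear relaxation with $\mathrm{LB}(w)\ge(1-D^{-2-\delta})\mathrm{WC}^*$ for all ordered $w$ has size at least $D^{m-1-\delta}$.*

**Proof.** Take $h=1$ for (a) and $h=m-1$ for (b). We may assume that $\delta<1$. Choose $k\ge10h/\delta$ so large that

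$$\frac{k-3}{k/h+2m+23}\ge h-\delta. \tag{18}$$

Use the parameters of Subsection 4.1, with $s\to\infty$. For each set of $d$ variables and each choice of their values, introduce the test that they take these values. There are $G=\binom Kdb^d$ tests, and their sum is constant.

Expanding the product that defines $f_\psi$ gives terms which each depend on at most $d$ variables. Their maximum absolute values sum to at most $(2K)^d$. Thus $f_\psi$ is a linear combination of the tests with coefficients of absolute value at most $(2K)^d$. Put $E=2(2K)^d$, divide these coefficients by $E$, and add $1/2$ to each. We obtain $\theta_g\in[0,1]$ such that

$$\sum_g\theta_g\varphi_g=f_0+f_\psi/E,$$

where $f_0$ is a constant.

Apply Theorem 3 with $\tau=1/k$ and $\eta=b^{-s}/(12E)$. The processing times and the schedules $\sigma_a$ are the same for all $\psi$. Denote the corresponding weights and offsets by $w^\psi$ and $\omega_\psi$. Since $b$, $G$ and $E$ are polynomial in $s$, we have $Y\le b^{2s}$ for large $s$. By (6),

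$$b^{ks/h}\le D\le b^{(k/h+2m+23)s}. \tag{19}$$

Also, $n$ is polynomial in $s$, and hence polylogarithmic in $D$.

By Theorem 3(b), the factor $1-D^{-2-\delta}$ loses at most $Y^4D^{-\delta}\mu$. This is at most $\eta\mu$, because $D^\delta\ge b^{10s}\ge Y^5$ and $Y\ge1/\eta$. Since $f_\psi\ge0$, Theorem 3(c) in case (a), or Theorem 3(b) in case (b), now gives

$$\mathrm{LB}(w^\psi)\ge t_\psi,\qquad\text{where }t_\psi=\omega_\psi+\mu(f_0-2\eta).$$

Suppose that $\Pi$ has $r$ inequalities. By Farkas' lemma, the objective for $w^\psi$ minus $t_\psi$ agrees on $\Pi$ with a nonnegative combination of the $r$ slacks and the constant 1. Evaluating this identity at the points $z^{\sigma_a}$ shows that

$$X(a,\psi)=\frac E\mu\big(\mathrm{WC}_{w^\psi}(\sigma_a)-t_\psi\big)$$

has nonnegative rank at most $r+1$. By Theorem 3(a), $|X(a,\psi)-f_\psi(a)|\le3E\eta=b^{-s}/4$. Theorem 4 therefore gives $r\ge b^{(k-3)s}$. By (18) and (19), this is at least $D^{h-\delta}$. □

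The two relaxations in Subsection 2.3 show that neither exponent can be increased. In particular, relaxations of size $n^{O(1)}D^{1-\delta}$ cannot always match the best multipliers, even for two machines.

## 5. Computational requirements

### 5.1. Lower bounds on computation time

In this section, the weights are integers and $I$ denotes the length of the input in binary. The constraints of Theorem 1 can be separated by a shortest path recursion with $O(nD)$ arithmetic operations. Hence the ellipsoid method [12] finds $L^{\mathrm{OPT}}$ in time $D\cdot I^{O(1)}$.

SETH [13] asserts that, for each $\delta>0$, there is a $d$ such that $d$-SAT on $K$ variables cannot be decided in time $O(2^{(1-\delta)K})$.

**Theorem 6.** *For each fixed $m\ge2$, computing $L^{\mathrm{OPT}}$ is NP-hard. Under SETH, for no $\delta\in(0,1/2)$ can $L^{\mathrm{OPT}}$ be computed in time $D^{1-\delta}I^{O(1)}$. Nor can a number in $[(1-\varepsilon)L^{\mathrm{OPT}},L^{\mathrm{OPT}}]$ be computed, for arbitrary given $\varepsilon$, in time $\varepsilon^{-1/2+\delta}I^{O(1)}$.*

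**Proof.** Given a $d$-SAT formula with distinct clauses, let $\varphi_g$ indicate that clause $g$ is violated. Apply Theorem 3 with $b=2$, $h=1$, $\tau=\delta$, $\eta=1/4$ and all $\theta_g=1$. For fixed $d$, the reduction takes polynomial time, $Y=K^{O(1)}$, and $D\le K^{O(1)}2^{(1+\delta)K}$.

If the formula is satisfiable, then $L^{\mathrm{OPT}}\le\mathrm{WC}^*\le\omega+\mu/4$. Otherwise, $L^{\mathrm{OPT}}\ge\omega+3\mu/4$. Taking $d=3$ proves NP-hardness. By Theorem 3(b), an approximation with $\varepsilon=1/(4Y^4D^2)$ has error at most $\mu/4$, so it also distinguishes the two cases.

Either of the excluded algorithms would thus decide $d$-SAT in time $K^{O(1)}2^{(1-\delta^2)K}$ for every $d$. This contradicts SETH. □

### 5.2. Determination of nearly optimal multipliers

We finally show that the exponent $1/2$ is attained when $D=D_1$. The method combines approximate separation, as used by Karmarkar and Karp [14], with the quadratic accuracy of tangent approximations to a concave function (see Rote [19]).

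**Theorem 7.** *Let $D=D_1$, $m\ge2$ and $0<\varepsilon<1$. Nonincreasing multipliers with $L(\lambda)\ge(1-\varepsilon)L^{\mathrm{OPT}}$, given as a step function, can be found in time $\varepsilon^{-1/2}(I+\log(1/\varepsilon))^{O(1)}$. A number between $(1-\varepsilon)L^{\mathrm{OPT}}$ and $L(\lambda)$ is found with them.*

**Proof.** Let $\Omega=\sum_iw_ip_i$. For $k\le i$, we have $w_ip_k\le w_kp_i$, and hence $w_ip_k\le(w_ip_i+w_kp_k)/2$. Therefore

$$\Omega=L(0)\le L^{\mathrm{OPT}}\le c(1,\dots,1)\le n\Omega.$$

Let $\nu$ be the least integer with $2^\nu>\max\{D,3n\Omega\}$. Let $\mathcal X$ consist of the multisets in which every multiplicity is below $2^\nu$. It contains all patterns.

Firstly, imposing the constraints of Theorem 1 for all $x\in\mathcal X$ does not change the optimum. Indeed, a rational optimal solution of the enlarged dual, with common denominator $N$, describes a schedule of $N$ copies of each job on $Nm$ machines. An optimal schedule for that replicated problem starts every job by time $P/m$. It therefore finishes by $D_1$, and supplies a dual solution of no greater cost that uses only patterns.

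Secondly, for given $u$, we approximate

$$V(t)=\min_{x\in\mathcal X}\{t\,w\cdot x+c(x)-u\cdot x\}.$$

Each multiset defines a line in $t$, and $V$ is their lower envelope. Put $\Gamma=-V(0)\ge0$. Group the copies of each job into composite jobs of $1,2,\dots,2^{\nu-1}$ copies. Starting from a list that contains only the empty multiset, treat the $n\nu$ composite jobs in reverse SWPT order. At each step, extend the list by placing the current composite job in front of each member. Then trim the list as follows.

Let $\beta=\varepsilon/(12n^2)$, and let $\rho$ be the largest power of $1/2$ with $n\nu\rho^2\le\beta$. Put two nonnegative integers in the same class if they have the same binary length and agree in their first $1+\log_2(1/\rho)$ digits. Members of a class differ by at most $\rho$ times the smaller.

For each integer $t\in[0,D+2^\nu P]$, let $W(t)$ be the least slope of a line that attains the current envelope. This slope is a nonincreasing function of $t$. Divide the range into maximal intervals on which the classes of both $t$ and $W(t)$ are constant. There are $\rho^{-1}I^{O(1)}$ intervals. Retain the empty multiset, together with the line of slope $W(t')$ that attains the envelope at the first point $t'$ of each interval.

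At any point $t$ of that interval, trimming raises the envelope by at most

$$(W(t')-W(t))(t-t')\le\rho^2\,t\,W(t)\le\rho^2\Gamma.$$

The last inequality holds because the minimizing line is at least $-\Gamma$ at zero and at most zero at $t$. The errors of the $n\nu$ steps add, and prefixing composite jobs shifts the argument by less than $2^\nu P$ in total. Hence the final envelope $\tilde V$ satisfies

$$V(t)\le\tilde V(t)\le\min\{0,V(t)+\beta\Gamma\}\qquad(t=0,\dots,D). \tag{20}$$

By sorting the slopes, each step is performed in time nearly linear in the number of lines and classes.

Thirdly, for a target $z\ge0$, apply the ellipsoid method to the system

$$\sum_iu_i-mu_0\ge z,\qquad u\cdot x-u_0\le c(x)\quad(x\in\mathcal X).$$

At each trial point, check the first inequality, the inequality for $x=(1,\dots,1)$, and the inequality for the multiset that attains $\tilde V(0)$. Use a violated inequality as a cut, and accept the point if none is violated. All cuts are valid, so a run that ends without acceptance shows that $z>L^{\mathrm{OPT}}$. Bisection on $[0,n\Omega]$ therefore yields an accepted point with $z\ge L^{\mathrm{OPT}}-\varepsilon\Omega/2$. The number and binary length of the trial points are polynomial in $I+\log(1/\varepsilon)$.

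At the accepted point, $u_0\ge(1-\beta)\Gamma$ and $mu_0\le\sum_iu_i\le u_0+n\Omega$. Thus $m\Gamma\le4n\Omega$, and $u_i\le w_ip_i+\Gamma\le3n\Omega$. If a multiset has at least $2^\nu$ copies of job $i$, then deleting the last copy lowers its line for all $t\ge0$. Hence $V$ is also the minimum over all multisets, and so it satisfies (3).

Set $\lambda_t=\tilde V(t)-\tilde V(t-1)$. These multipliers are nonnegative and nonincreasing, with at most two steps for each line of $\tilde V$. By (3) and (20),

$$L(\lambda)\ge\sum_i(u_i-\beta\Gamma)-m\Gamma\ge z-(m+n)\beta\Gamma\ge z-\varepsilon\Omega/2\ge(1-\varepsilon)L^{\mathrm{OPT}}.$$

The required number is $z-\varepsilon\Omega/2$. □

## 6. Concluding remarks

Both parts of the suggestion made by Belouadah and Potts are borne out. With the horizon $D_1$, polynomial time suffices to find multipliers within any fixed relative error of the best. Matching the best bound, however, needs a linear relaxation with almost as many inequalities as there are periods. Under SETH, it also needs a corresponding amount of time. Removing the duality gap as well raises the exponent of the size from 1 to $m-1$.

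These are worst-case statements, obtained with processing times that are very large relative to $n$. They do not predict behaviour on the short jobs used in the experiments of [6]. Theorem 5 does not cover cuts chosen after the weights are known, and we do not know whether it extends to semidefinite relaxations.

Theorem 5(a) also shows that a linear relaxation which comes within relative error $\varepsilon$ of $L^{\mathrm{OPT}}$ can require size $\varepsilon^{-1/2+\delta}$. The scheme of Theorem 7 adapts to the weights, so it does not supply a linear relaxation of that size. We leave open whether one exists.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay, SETH-based lower bounds for subset sum and bicriteria path, ACM Trans. Algorithms 18 (2022).

[2] J.M. van den Akker, J.A. Hoogeveen and S.L. van de Velde, Parallel machine scheduling by column generation, Oper. Res. 47 (1999) 862–872.

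[3] J.M. van den Akker, C.A.J. Hurkens and M.W.P. Savelsbergh, Time-indexed formulations for machine scheduling problems: column generation, INFORMS J. Comput. 12 (2000) 111–124.

[4] M. von Aspern, A.S. Schulz and E. Vairo, Via a new LP relaxation: stronger performance guarantees for WSEPT, and an LP-based proof of Kawaguchi & Kyan, arXiv:2611.30731 (2026).

[5] F.A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc. Nat. Acad. Sci. U.S.A. 32 (1946) 331–332.

[6] H. Belouadah and C.N. Potts, Scheduling identical parallel machines to minimize total weighted completion time, Discrete Appl. Math. 48 (1994) 201–218.

[7] G. Braun, S. Pokutta and D. Zink, Inapproximability of combinatorial problems via small LPs and SDPs, in: Proc. 47th ACM Symposium on Theory of Computing (2015) 107–116.

[8] K. Bringmann, A. Dürr and K. Węgrzycki, Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling, arXiv:2603.12999 (2026).

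[9] L.M.A. Chan, A. Muriel and D. Simchi-Levi, Parallel machine scheduling, linear programming, and parameter list scheduling heuristics, Oper. Res. 46 (1998) 729–741.

[10] W.L. Eastman, S. Even and I.M. Isaacs, Bounds for the optimal scheduling of n jobs on m processors, Management Sci. 11 (1964) 268–279.

[11] S.E. Elmaghraby and S.H. Park, Scheduling jobs on a number of identical machines, AIIE Trans. 6 (1974) 1–12.

[12] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization (Springer, Berlin, 1988).

[13] R. Impagliazzo and R. Paturi, On the complexity of k-SAT, J. Comput. System Sci. 62 (2001) 367–375.

[14] N. Karmarkar and R.M. Karp, An efficient approximation scheme for the one-dimensional bin-packing problem, in: Proc. 23rd IEEE Symposium on Foundations of Computer Science (1982) 312–320.

[15] A. Kramer, M. Dell'Amico and M. Iori, Enhanced arc-flow formulations to minimize weighted completion time on identical parallel machines, European J. Oper. Res. 275 (2019) 67–79.

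[16] M. Kwan, L. Sauermann and Y. Zhao, Extension complexity of low-dimensional polytopes, Trans. Amer. Math. Soc. 375 (2022) 4209–4250.

[17] E.L. Lawler and J.M. Moore, A functional equation and its application to resource allocation and sequencing problems, Management Sci. 16 (1969) 77–84.

[18] S. Pokutta and M. Van Vyve, A note on the extension complexity of the knapsack polytope, Oper. Res. Lett. 41 (2013) 347–350.

[19] G. Rote, The convergence rate of the sandwich algorithm for approximating convex functions, Computing 48 (1992) 337–361.

[20] T. Rothvoß, The matching polytope has exponential extension complexity, J. ACM 64 (2017).

[21] J. Sgall, Bounds on pairs of families with restricted intersections, Combinatorica 19 (1999) 555–566.

[22] W.E. Smith, Various optimizers for single-stage production, Naval Res. Logist. Quart. 3 (1956) 59–66.

[23] H.R. Tiwary, V. Verdugo and A. Wiese, On the extension complexity of scheduling, arXiv:1902.10271 (2019).

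[24] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.

[25] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578 (2026).
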